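\documentclass{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\def\E{\mathbb{E}}
\def\KL{\mathrm{KL}}
\def\lc{\lambda_{\mathrm{com}}}
\def\li{\lambda_{\mathrm{ind}}}
\def\Scan{\mathrm{Scan}}

\title{The Communication Cost of Anytime Distributed $\X$-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed $\X$-armed bandit problem, $m$ players search for the maximum of a noisy function. The anytime algorithm of Chen, Liu, Zhang and Li has loss $\tilde O((mn)^{-1/(d+2)})$ at each time $n$ and uses $O(\log(mn))$ communication rounds, where $d$ is the near-optimality dimension. We determine how far this number can be lowered. If $d$ is positive and known, and any player may call a round, then $\Theta(\log m+\log\log n)$ rounds are necessary and sufficient, although the horizon is unknown. The optimal coefficient of $\log\log n$ is exactly $1/\log(1+\frac{d}{D+2})$, where $D$ is the dimension of the covering tree. If the players may recommend different points, the coefficient falls to $1/\log\frac{D}{D-d}$, which is optimal in the limit of many players. For $d=D$, finitely many rounds then suffice forever. In contrast, rounds that are scheduled from public information must number $\Omega(\log(mn))$, and for $d=0$ a common recommendation requires $\Omega(\log n/\log\log n)$ rounds.
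\end{abstract}

\section{Introduction}

Suppose that $m$ players want to maximize an unknown function $f:\X\to[0,1]$. In each time step, every player evaluates one point and sees a noisy value. The players exchange information only in communication rounds, which are expensive. They do not know when their answer will be needed, so they must have a good point ready after every step.

\citet{chen} introduced this problem. Their algorithm searches a covering tree one level at a time and holds a round after each level. They bound its loss at time $n$ by $O((\log n/(mn))^{1/(d+2)})$ and its number of rounds by $O(\log(mn))$. Later work reached $O(\log\log(mn))$ rounds when the horizon is given in advance \cite{blin,blie}. Without a horizon, the logarithm looks unavoidable. The required accuracy doubles whenever $n$ grows by a constant factor, and each doubling seems to need fresh information from all players.

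We show that this reasoning fails whenever $d>0$. A better point is expensive to find only if such points are rare among the current candidates. Once it has been found, the candidate region therefore shrinks by a polynomial factor. That region can never be smaller than one cell of the tree, so this cannot happen often. Any one scale can be hard, but for a single function only $O(\log\log n)$ scales are. The players can stay silent until one of them notices that a round is needed.

Our main results are lower bounds, and algorithms that match them. Let $D$ be the dimension of the covering tree, and put
\[
\lc=1+\frac{d}{D+2},\qquad \li=\frac{D}{D-d}.
\]
For a recommendation shared by all players, as in \cite{chen}, and for every fixed $m\geq2$, the minimax expected number of rounds up to time $n$ is
\[
\frac{\log\log n}{\log\lc}+O(1).
\]
Table~\ref{tab} gives the dependence on both $m$ and $n$, and what changes when each player may keep its own recommendation.

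\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
 & common output & individual outputs\\
\hline
$0<d<D$ & $\Theta(\log m+\log\log n)$ & $\Theta(\log m+\log\log n)$\\
$d=D$ & $\Theta(\log m+\log\log n)$ & $\Theta(\log m)$\\
coefficient of $\log\log n$ & $1/\log\lc$ & $1/\log\li$ as $m\to\infty$\\
scheduled rounds, $d>0$ & $\Theta(\log(mn))$ & $\Theta(\log(mn))$\\
\hline
\end{tabular}
\caption{Minimax expected number of rounds, for $n\geq m$ and $m$ larger than a constant.}
\label{tab}
\end{table}

Our algorithms use three things that the algorithm of \cite{chen} does not: shared randomness, knowledge of $d$ and of its constant, and the right of each player to call a round. We prove that the last of these is necessary. We also prove that for $d=0$ a common output needs $\Omega(\log n/\log\log n)$ rounds. Hence the bound of \cite{chen} is optimal up to a factor $\log\log n$ among algorithms that, like theirs, serve all values of $d$ at once.

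Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} states the model. Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:analysis} gives the upper and lower bounds, Section~\ref{sec:ex} illustrates them, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

The serial problem and its rate $\tilde O(n^{-1/(d+2)})$ go back to \cite{zooming,hoo}. After \cite{chen}, \citet{fedx} treated players with different objectives, again with logarithmically many rounds. The closest results on fewer rounds concern batched Lipschitz bandits with a given budget $T$. For these, $\Theta(\log\log T)$ batches give near-optimal cumulative regret \cite{blin}, and $O(\log\log T)$ batches suffice for simple regret \cite{blie}. Recent refinements on unknown dimension \cite{feng26} and on memory \cite{lyu} are also stated for a given horizon. The double logarithm in that literature comes from a grid fitted to $T$. Ours has another origin, and Theorem~\ref{thm:sched} shows that no grid, even an adaptive one, attains it at all times. For finitely many arms, \citet{bts} give an anytime policy with $O(\log T)$ batches in the worst case and $O(\log\log T)$ in expectation. The second bound depends on the gaps between the arms, whereas our bounds are uniform over the class.

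Collaborative exploration of finitely many arms is studied in \cite{hillel,tao,demab}. The idea of letting each player work alone and then dividing the candidates at random appears in the DEMAB protocol of \citet{demab}, and random allocation in tree search is classical \cite{karp}. Rounds triggered by local events are used in \cite{demab,dpe}. Our local search is an optimistic search in the manner of \cite{hoo,munos}. Our hard functions adapt the nested random bumps of \citet{kleinberg}, and we use the cut-and-paste property of communication protocols \cite{kn}. The new ingredients are the bounds on how often a round can be called (Lemmas~\ref{lem:volume} and~\ref{lem:gap}) and the lower bounds that match them.

\section{Problem and Assumptions}\label{sec:problem}

There are $m\geq2$ players, who share a random string $\omega$. In each step, every player picks a point $x$ and receives an independent sample from a distribution on $[0,1]$ that depends only on $x$ and has mean $f(x)$. After the step, any player may \emph{call} a round. If someone does, every player broadcasts a message of any length. Each player $j$ then names a recommendation $x^j(n)$, where $n$ is the number of the step. Its loss is
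\[
R_n^j=f^*-f(x^j(n)),\qquad f^*=\max f.
\]
A player's decisions depend only on $\omega$, the time, its own rewards, and the past broadcasts with their times. We write $q_n$ for the number of rounds held after steps $1,\dots,n$.

A protocol has a \emph{common output} if all players recommend one point $x(n)$ that is a function of $n$, $\omega$ and the broadcasts. Without this restriction we speak of \emph{individual outputs}. A protocol is \emph{scheduled} if $n$, $\omega$ and the earlier broadcasts determine whether a round follows step $n$. The algorithm of \cite{chen} is scheduled and has a common output.

\begin{definition}
Let $r(N)=(\log N/N)^{1/(d+2)}$. A protocol is $K$-accurate on a class $\F$ if, for all reward distributions with mean function in $\F$, all $j$ and all $n\geq K\log m$,
\[
\Pr\big(R^j_n>K\,r(mn)\big)\leq 1/n .
\]
\end{definition}

For $n\geq m$ this is the guarantee that \cite{chen} state for the confidence level $\delta=1/n$, now required at every time.

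\subsection{The Covering Tree}

Each node $u$ of an infinite binary tree has a depth $|u|$, a cell $\X_u$ and a representative $x_u\in\X_u$. The cell of the root is $\X$, and the children of a node partition its cell. We write $f(u)$ for $f(x_u)$, and to recommend $u$ means to recommend $x_u$. The notation $w\preceq u$ means that $w$ is $u$ or an ancestor of $u$.

\subsection{Assumptions}

The assumptions are those of \cite{chen}.

\begin{assumption}[Geometry]
The function $\ell:\X^2\to\mathbb{R}_+$ is symmetric and vanishes exactly on the diagonal. There are $\nu_1,\nu_2>0$ and $\rho\in(0,1)$ such that each cell $\X_u$ contains the $\ell$-ball of radius $\nu_2\rho^{|u|}$ around $x_u$ and is contained in the one of radius $\nu_1\rho^{|u|}$.
\end{assumption}

Put $\epsilon_h=\nu_1\rho^h$ and $\eta=\nu_2/(6\nu_1)$. The \emph{dimension} $D$ of the tree is defined by $\rho=2^{-1/D}$. We take $0\leq d\leq D$ and put $\beta=d/D$, so that $\rho^{-dh}=2^{\beta h}$.

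\begin{assumption}[The class $\F(d,C)$]
The function $f$ has a maximizer $x^*$ such that $f^*-f(x)\leq\ell(x,x^*)$ for all $x$. For $0<\varepsilon\leq6\nu_1$, any family of disjoint $\ell$-balls of radius $\eta\varepsilon$ centered in $\{f\geq f^*-\varepsilon\}$ has at most $C\varepsilon^{-d}$ members.
\end{assumption}

Let $u_h^*$ be the node of depth $h$ whose cell contains $x^*$. With $C_1=C(6\nu_1)^{-d}$, the assumptions give
\begin{equation}\label{eq:basic}
f(u_h^*)\geq f^*-\epsilon_h,\qquad
\#\{u:|u|=h,\ f(u)\geq f^*-6\epsilon_h\}\leq C_12^{\beta h}.
\end{equation}
The second inequality holds because the inner balls of these cells are disjoint. The upper bounds use nothing else about $f$. Throughout, constants hidden in $O$, $\Omega$ and $\Theta$ never depend on $m$, $n$ or $f$.

\section{Algorithm}\label{sec:alg}

Let $d>0$. We fix large constants $\Lambda_1$, $\Lambda$, $\Lambda_0$, in this order, and set
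\[
H_0=\lceil\Lambda_0\log m\rceil,\qquad L_H=\Lambda\max(H,H_0).
\]
Time is divided into epochs $H=0,1,\dots$, and epoch $H$ lasts $\lceil\Lambda_1L_H\rho^{-(d+2)H}/m\rceil$ steps. Rounds and changes of recommendation occur only at the ends of epochs. The first recommendation is the root. Spare steps are wasted, and an estimate for which there is no time is set to zero.

\paragraph{Warm-up.} The epochs $H<H_0$ run the level-order search of \cite{chen}, with the evaluations divided evenly among the players. The set $S_0$ consists of the root. In epoch $H$, each node of $S_H$ receives $\lceil L_H/\epsilon_H^2\rceil$ evaluations in total, and a round is held. The node with the best empirical mean is recommended. The children of the nodes whose means are within $3\epsilon_H$ of the best form $S_{H+1}$.

\paragraph{Searching without communication.} In an epoch $H\geq H_0$, player $j$ \emph{estimates} a node $u$ by the mean $\hat f_j(u)$ of $\lceil L_H/\epsilon_{\max(H,|u|)}^2\rceil$ fresh evaluations. It does so once in the epoch, when the value is first needed. For $|u|\leq H$ let
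\[
b(u)=\min_{w\preceq u}\big(f(w)+\epsilon_{|w|}\big),\qquad
\hat b_j(u)=\min_{w\preceq u}\big(\hat f_j(w)+\epsilon_{|w|}\big).
\]
Both are non-increasing down the tree, and $b(u_h^*)\geq f^*$ for all $h$.

Let $\kappa=\lceil\beta^{-1}\log_2m\rceil$. Using $\omega$, the players give independent uniform labels to the nodes of depth $H-\kappa$, and descendants inherit these labels. The tree $\T_i$ consists of all nodes of depth less than $H-\kappa$ and all nodes of depth at most $H$ with label $i$. Put
\[
C_2=\frac{2^{\lceil D\rceil}C_1}{1-2^{-\beta}},\qquad B_H=\lceil7C_22^{\beta H}/m\rceil .
\]
In the procedure $\Scan_j(i)$, a node of $\T_i$ is \emph{available} if it is unopened and is either the root or a child of an opened node. Player $j$ opens an available node of largest $\hat b_j$, and repeats this until $B_H$ nodes are open or none is available. The procedure returns the opened nodes of depth $H$.

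\paragraph{Common output.} In Algorithm~\ref{alg:1}, a player calls a round only if it holds a node that is clearly better than the current recommendation. Before calling, it also probes random nodes far below depth $H$. If good nodes are plentiful at some depth, the probes find one, and no round will be needed at that depth. The number of probes at depth $s$ is $\lfloor\mu_s\rfloor$, where
\[
\mu_s=\rho^{2s-(d+2)H}/(mH).
\]
It is zero for $s>(d+2)H/2$.

\begin{algorithm}[ht]
\caption{Common output: player $j$ in epoch $H\geq H_0$.}\label{alg:1}
\begin{algorithmic}[1]
\STATE Labels lie in $\{1,\dots,m\}$, and $y$ is the current recommendation.
\STATE $\hat y_j\leftarrow$ mean of $\lceil L_H/\epsilon_H^2\rceil$ separate evaluations of $y$.
\STATE $U_j\leftarrow\Scan_j(j)$ and $G_H^j\leftarrow\{u\in U_j:\hat b_j(u)\geq\hat y_j+6\epsilon_H\}$.
\STATE If $G_H^j\neq\emptyset$, then for each $s>H$ draw $\lfloor\mu_s\rfloor$ independent uniform nodes among the depth-$s$ descendants of $G^j_H$, and estimate these probes.
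\STATE Call a round if some $u\in U_j$ has $\hat b_j(u)\geq\hat y_j+11\epsilon_H$.
\IF{a round is held}
\STATE Among $U_j$ and the probes, broadcast the node $v$ with the largest score $\hat f_j(v)-\epsilon_{|v|}$, together with that score.
\STATE $y\leftarrow$ the broadcast node with the largest score.
\ENDIF
\end{algorithmic}
\end{algorithm}

\paragraph{Individual outputs.} In Algorithm~\ref{alg:2}, all players also search a common pool. A player calls a round only if its own share contains something much better than the pool. In that case there are few candidates, and they are published. Their descendants join the pool for as long as a single player can afford to examine them all. Put $p_H=\lceil2^{\kappa+1}(m+1)L_H\rceil$.

\begin{algorithm}[ht]
\caption{Individual outputs: player $j$ in epoch $H\geq H_0$.}\label{alg:2}
\begin{algorithmic}[1]
\STATE Labels lie in $\{0,\dots,m\}$. The public set $P$ is empty in epoch $H_0$.
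\STATE $V\leftarrow$ the depth-$H$ descendants of $P$. If $|V|>2^{\beta H}/m$, then $V\leftarrow\emptyset$.
\STATE $z_j\leftarrow\max\{\hat b_j(u):u\in\Scan_j(0)\cup V\}$, with $\max\emptyset=-\infty$.
\STATE $U_j\leftarrow\Scan_j(j)$. Call a round if some $u\in U_j$ has $\hat b_j(u)>z_j+5\epsilon_H$.
\IF{a round is held}
\STATE Broadcast the (at most) $p_H$ nodes of $U_j$ with the largest $\hat b_j$, and their values.
\STATE $P\leftarrow$ all nodes just broadcast. Recommend the one with the largest value.
\ELSE
\STATE Recommend a node that attains $z_j$, if there is one.
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We bound the loss of the two algorithms, then their communication, and finally the communication of every accurate protocol. All proofs are in the appendix.

\subsection{Upper Bound of the Loss}

We imagine that the estimates of each epoch are drawn in advance for all nodes that could be estimated, whether or not they are used. For $H<H_0$, let $\xi_H$ be the event that every warm-up estimate of a node $u$ has error at most $\epsilon_{|u|}$. For $H\geq H_0$, let $\xi_H$ be the event that the following hold in epoch $H$.
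\begin{enumerate}
\item[(a)] Each $\hat f_j(u)$ has error at most $\epsilon_{\max(H,|u|)}$, and each $\hat y_j$ has error at most $\epsilon_H$.
\item[(b)] Each $\T_i$ has at most $B_H$ nodes with $b(u)\geq f^*-9\epsilon_H$.
\item[(c)] (Algorithm~\ref{alg:1}.) For all $j$ and $s>H$, at most a fraction $4L_H/\mu_s$ of the depth-$s$ descendants of $G^j_H$ have a larger value of $f$ than all depth-$s$ probes of player $j$.
\item[(d)] (Algorithm~\ref{alg:2}.) If more than $p_H$ nodes of depth $H$ have $b(u)\geq f^*-2\epsilon_H$, then one of them has label $0$.
\end{enumerate}

\begin{lemma}\label{lem:good}
For every $H$ we have $\Pr(\xi_H)\geq1-e^{-L_H}$, and on $\xi_H$ the work of epoch $H$ fits into the epoch.
\end{lemma}

The next lemma says that the players together miss no near-optimal node, although none of them knows $f^*$.

\begin{lemma}\label{lem:scan}
On $\xi_H$, with $H\geq H_0$, the procedure $\Scan_j(i)$ returns every node $u$ of depth $H$ and label $i$ with $b(u)\geq f^*-7\epsilon_H$.
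\end{lemma}

It follows that a good epoch ends with good recommendations, whatever went wrong in earlier epochs.

\begin{lemma}\label{lem:loss}
In both algorithms, on $\xi_H$, every recommendation at the end of epoch $H$ has loss at most $13\epsilon_H$. If a round is held, the loss is at most $3\epsilon_H$.
\end{lemma}

\begin{theorem}\label{thm:loss}
Let $0<d\leq D$. There is a constant $K$ such that both algorithms are $K$-accurate on $\F(d,C)$, even with $(mn)^{-2}$ in place of $1/n$. The same holds for the scheduled version of Algorithm~\ref{alg:1} that holds a round after every epoch, and this version has $q_n=O(\log(mn))$.
\end{theorem}

If an answer were needed only once, and a round could be held on request, Lemma~\ref{lem:loss} would let the players skip all other rounds after the warm-up. What we measure is the cost of having the answer ready at all times.

\subsection{Upper Bound of the Communication Cost}

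We say that $H<H'$ are \emph{consecutive} if both are at least $H_0$, both epochs end with a round, no epoch between them does, and $\xi_H$ and $\xi_{H'}$ hold. For Algorithm~\ref{alg:1}, let $\Phi_H=2^{-H}\sum_j|G_H^j|$. This is the fraction of level $H$ that still looks better than the recommendation.

\begin{lemma}\label{lem:volume}
In Algorithm~\ref{alg:1}, consecutive epochs $H<H'$ satisfy
\[
2^{-H'}\leq\Phi_{H'}\leq4mHL_H\,\rho^{(d+2)H-2H'}\,\Phi_H .
\]
\end{lemma}

Thus two rounds in quick succession shrink the candidate region by a factor exponential in $H$. For Algorithm~\ref{alg:2} we can bound the gap directly.

\begin{lemma}\label{lem:gap}
In Algorithm~\ref{alg:2}, consecutive epochs $H<H'$ satisfy
\[
(1-\beta)H'>H-\log_2(m^2p_H).
\]
\end{lemma}

Both lemmas force the epochs that end with a round to grow geometrically.

\begin{theorem}\label{thm:upper}
Let $0<d\leq D$, $f\in\F(d,C)$ and $n\geq3$. Then
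\[
\E q_n\leq\frac{\log\log n}{\log\lambda}+O(\log m),
\]
where $\lambda=\lc$ for Algorithm~\ref{alg:1}, and $\lambda=\li$ for Algorithm~\ref{alg:2} when $d<D$. When $d=D$, Algorithm~\ref{alg:2} has $\E\sup_nq_n=O(\log m)$.
\end{theorem}

After the warm-up, a player in Algorithm~\ref{alg:1} sends one node and one number per round. For fixed $m$ it therefore broadcasts $O(\log\log n)$ values in expectation. The corresponding bound in \cite{chen} is $O((mn/\log n)^{d/(d+2)})$.

\subsection{Lower Bound of the Communication Cost}

We now work on $\X=[0,1]$ with $\ell(x,y)=|x-y|^{1/D}$, dyadic cells represented by their midpoints, $\nu_1=1$ and $\nu_2=\rho^2$. This realizes every $D>0$. Rewards are Bernoulli. In this subsection $\F=\F(d,C_0)$, where $C_0$ is a large constant depending on $d$ and $D$. Hidden constants may also depend on $K$.

The hard functions are \emph{towers}. For a cell $J$, let $\varphi_J$ equal $1$ on the middle half of $J$, vanish outside $J$, and be continuous and linear in between. Fix depths $h_0=0$ and $h_k\geq h_{k-1}+3$, and integers $1\leq T_1\leq T_2\leq\cdots$ with
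\[
T_k\leq Q_k:=2^{h_k-h_{k-1}-2}.
\]
Start from $J_0=[0,1]$ and $F_0=1/3$. The middle quarter of $J_{k-1}$ consists of $Q_k$ cells of depth $h_k$. In stage $k$ we draw distinct cells $J_k^1,\dots,J_k^{T_k}$ uniformly among these, and an independent uniform $\sigma_k\in\{1,\dots,T_k\}$. We set
\[
J_k=J_k^{\sigma_k},\qquad
F_k=F_{k-1}+a\rho^{h_k}\sum_{t\leq\sigma_k}\frac{t}{T_k}\,\varphi_{J_k^t},
\qquad a=\frac{\rho^3(1-\rho)}{3}.
\]
The tower is $f=\lim_kF_k$.

\begin{lemma}\label{lem:tower}
Suppose that
\begin{equation}\label{eq:adm}
(1-\beta)h_{k+1}+D\log_2T_{k+1}\leq h_k+3\quad\text{for all }k\geq0.
\end{equation}
Then every tower lies in $\F$ and takes values in $[1/3,2/3]$. Points outside $J_k$ have loss at least $a\rho^{h_k}/T_k$. The difference $f-F_k$ lies in $[0,\rho^{h_{k+1}}/3]$ and vanishes outside the cells of stage $k+1$.
\end{lemma}

For a common output, one bump per stage is enough. With depths that grow like $\lc^k$, the players know almost nothing about $J_{k+1}$ at the time when they must have found $J_k$.

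\begin{theorem}\label{thm:common}
Let $0<d\leq D$. For every protocol with a common output that is $K$-accurate on $\F$, there is one $f\in\F$ such that, for all $n\geq3$,
\[
\E q_n\geq\frac{\log\log n-\log\log m}{\log\lc}-O(1).
\]
\end{theorem}

For individual outputs, one bump is not enough. When $n$ is very large, a player usually finds the bump alone, and it could ask for help only when it fails. A random number of bumps defeats this strategy, because a player cannot tell whether it has seen the tallest one.

\begin{theorem}\label{thm:ind}
Let $0<d<D$. For every $K$ and every integer $T\geq4$ there is an $m_0$ with the following property. If $m\geq m_0$, then every protocol that is $K$-accurate on $\F$ satisfies, for all $n\geq3$,
\[
\sup_{f\in\F}\E q_n\geq\Big(1-\frac3T\Big)\frac{\log\log n-\log\log m}{\log\li}-O_T(1).
\]
\end{theorem}

The next theorem shows that the warm-up cannot be avoided, and that the right to call a round is essential.

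\begin{theorem}\label{thm:sched}
Let $0<d\leq D$. There is an $f_0\in\F$, and for every $K$ an $m_0$, such that the following holds for $n\geq m\geq m_0$. On $f_0$, every protocol that is $K$-accurate on $\F$ has $\E q_n=\Omega(\log m)$. If the protocol is scheduled, then $\E q_n=\Omega(\log(mn))$.
\end{theorem}

Since $\max(\log m,\log\log n-\log\log m)=\Omega(\log m+\log\log n)$, Theorems~\ref{thm:loss}--\ref{thm:sched} give Table~\ref{tab} for every sufficiently large $K$. We end with dimension zero, where the double logarithm is out of reach.

\begin{theorem}\label{thm:zero}
Let $d=0$. For every protocol with a common output that is $K$-accurate on $\F$, there is one $f\in\F$ with $\E q_n=\Omega(\log n/\log\log n)$ for all $n\geq m^{c}$, where $c$ is a constant.
\end{theorem}

Theorems~\ref{thm:common} and~\ref{thm:zero} also cover the fixed-confidence guarantee of \cite{chen}. Suppose only that, for each function in $\F$, with probability $1-\delta$ the loss is at most $Kr(mn)$ for all $n\geq K\log m$. Then their lower bounds hold for $q_n$ itself, simultaneously in $n$, with probability at least $0.9-\delta$. Theorems~\ref{thm:ind} and~\ref{thm:sched} do use the failure probability $1/n$.

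\section{Examples}\label{sec:ex}

Take the $1$-Lipschitz functions from $[0,1]$ to $[0,1]$, so that $d=D=1$. They all belong to $\F(1,C_0)$. For $D=1$ the functions used in our lower bounds are themselves $1$-Lipschitz, so both directions apply to this class. For fixed $m$, a common recommendation with loss $O((\log n/(mn))^{1/3})$ costs $\log_{4/3}\log n+O(1)$ rounds. Individual recommendations of the same quality cost $O(\log m)$ rounds over the whole infinite run. Agreement alone thus accounts for all the growth in $n$.

If instead $D=1$ and $d=1/2$, the required loss is $\tilde O((mn)^{-2/5})$. The leading terms become $\log_{7/6}\log n$ for a common output and, for many players, $\log_2\log n$ for individual outputs.

\section{Conclusion and Future Work}\label{sec:conclusion}

For known $d>0$, the $O(\log(mn))$ rounds of \cite{chen} are optimal for scheduled anytime protocols. Once the players may call rounds, the cost drops to $\Theta(\log m+\log\log n)$, and the coefficient of $\log\log n$ is an explicit function of $d$ and $D$.

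Three questions remain. For $d=0$, our lower bound is a factor $\log\log n$ below the upper bound of \cite{chen}. For individual outputs, we have identified the coefficient only as $m\to\infty$. Finally, we do not know whether so few rounds also give a linear speed-up of the cumulative regret at all times.

\newpage
\appendix

\section{Upper Bound of the Loss}

Put $\theta(H)=\frac\beta2\sqrt{H_0/H}$. Let $c$ be any constant fixed before $\Lambda_0$. Since $\log m\leq H_0/\Lambda_0$ and $\log H\leq2\sqrt H$, a large $\Lambda_0$ ensures
\begin{equation}\label{eq:poly}
(mH)^c\leq2^{\theta(H)H}\leq2^{\beta H/2}\qquad\text{for all }H\geq H_0.
\end{equation}
The quantities $2^\kappa$, $L_H$ and $p_H$ are all bounded by fixed powers of $mH$. We may also assume $H_0\geq\max(\kappa,\lceil D\rceil)$.

\subsection{Proof of Lemma \ref{lem:good}}
\begin{proof}
By Hoeffding's inequality, each estimate exceeds its stated error with probability at most $2e^{-2L_H}$.

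The warm-up has fewer than $2^{H_0}$ possible estimates, which gives the probability bound for $H<H_0$. Suppose they are all accurate and $u_H^*\in S_H$. The estimate of $u_H^*$ is at least $f^*-2\epsilon_H$, and no estimate exceeds $f^*+\epsilon_H$. So $u^*_H$ is retained, and by induction $u_H^*\in S_H$ throughout the warm-up. Every retained node has value at least $f^*-6\epsilon_H$. By \eqref{eq:basic}, $|S_{H+1}|\leq2C_12^{\beta H}$, so the work fits when $\Lambda_1$ is large.

Now let $H\geq H_0$. Part (a) concerns at most $m2^{(d+2)H/2+2}$ estimates.

For (b), let $W=\{u:|u|\leq H,\ b(u)\geq f^*-9\epsilon_H\}$. If $u\in W$ has depth $h\leq H-\lceil D\rceil$, then $9\epsilon_H\leq5\epsilon_h$, and so $f(u)\geq f^*-6\epsilon_h$. Every deeper node of $W$ descends from a node of $W$ at depth $H-\lceil D\rceil$. By \eqref{eq:basic}, $W$ has at most $C_22^{\beta h}$ nodes of depth at most $h$, for every $h\leq H$. In particular, it has at most $C_22^{\beta H}/m$ unlabelled nodes. The number of its nodes with label $i$ is a sum of independent variables in $[0,2^{\kappa+1}]$, with mean at most $M=C_22^{\beta H}/m$. By Chernoff's bound, this sum exceeds $6M$ with probability at most $2^{-6M/2^{\kappa+1}}$. By \eqref{eq:poly}, this is at most $e^{-2L_H}$.

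For (c), fix $j$ and $s$ with $\alpha=4L_H/\mu_s<1$, and condition on $G_H^j$. Sort its $N$ descendants of depth $s$ by decreasing value. There are at least $\mu_s/2$ probes, so all of them miss the first $\lceil\alpha N\rceil$ nodes with probability at most $e^{-2L_H}$. If one of these nodes is hit, fewer than $\alpha N$ nodes are strictly better than all probes. There are at most $mdH/2$ such pairs $(j,s)$.

For (d), more than $p_H$ nodes of depth $H$ have more than $2(m+1)L_H$ distinct ancestors at depth $H-\kappa$. The probability that none has label $0$ is at most $e^{-2L_H}$.

Since $m\leq2^H$, the total failure probability is $2^{O(H)}e^{-2L_H}\leq e^{-L_H}$ for large $\Lambda$.

It remains to count the work. A scan needs at most $2B_H+1$ estimates. The nodes of $V$ and their ancestors number at most $2|V|+H|P|\leq3\cdot2^{\beta H}/m$, by \eqref{eq:poly}. Each of these estimates, and $\hat y_j$, costs $O(L_H\rho^{-2H})$ steps. The probes cost $O(\mu_sL_H\rho^{-2s})$ steps at each of at most $dH/2$ depths. The total is $O(L_H\rho^{-(d+2)H}/m)$, with a constant independent of $\Lambda$ and $\Lambda_0$.
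\end{proof}

\subsection{Proof of Lemma \ref{lem:scan}}
\begin{proof}
By (a), $|\hat b_j-b|\leq\epsilon_H$. Let $U=\{u\in\T_i:\hat b_j(u)\geq f^*-8\epsilon_H\}$. This set contains the nodes in question, is closed under taking ancestors, and has at most $B_H$ elements by (b). While $U$ has an unopened node, a shallowest such node is available and has a larger $\hat b_j$ than every node outside $U$. Hence all of $U$ is opened first.
\end{proof}

\subsection{Proof of Lemma \ref{lem:loss}}
\begin{proof}
Write $\epsilon=\epsilon_H$ and $u^*=u_H^*$. In the warm-up, the recommended node has an estimate of at least $f^*-2\epsilon$, so its loss is at most $3\epsilon$. Let $H\geq H_0$. For every node $u$ of depth $H$,
\begin{equation}\label{eq:score}
f(u)\geq\hat f_j(u)-\epsilon\geq\hat b_j(u)-2\epsilon,
\qquad\text{and}\qquad \hat b_j(u^*)\geq f^*-\epsilon .
\end{equation}

\emph{Algorithm~\ref{alg:1}.} Let $i$ be the label of $u^*$. By Lemma~\ref{lem:scan}, $u^*\in U_i$. If no round is held, then $f^*-\epsilon<\hat y_i+11\epsilon\leq f(y)+12\epsilon$. If a round is held, the winning score is at least that of $u^*$, which is at least $f^*-3\epsilon$. By (a), no score exceeds the value of its node.

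\emph{Algorithm~\ref{alg:2}.} Let $b^0$ be the maximum of $b$ over $V$ and all depth-$H$ nodes with label $0$. For every $j$ we have $z_j\leq b^0+\epsilon$. By Lemma~\ref{lem:scan}, we also have $z_j\geq b^0-\epsilon$ whenever $b^0\geq f^*-7\epsilon$.

Suppose no round is held. If $u^*$ has label $0$, then $b^0\geq f^*$. If it has label $i\neq0$, then $f^*-\epsilon\leq z_i+5\epsilon\leq b^0+6\epsilon$. In both cases $b^0\geq f^*-7\epsilon$, so every $z_j\geq f^*-8\epsilon$. By \eqref{eq:score}, the loss is at most $10\epsilon$.

Suppose a round is held. We claim that
\begin{equation}\label{eq:round}
b^0<f^*-2\epsilon,\qquad\text{and}\qquad u^*\text{ is broadcast}.
\end{equation}
Indeed, if $b^0\geq f^*-2\epsilon$, then $z_j+5\epsilon\geq f^*+2\epsilon\geq\hat b_j(u)$ for all $j$ and $u\in U_j$, and nobody calls. So no depth-$H$ node with $b\geq f^*-2\epsilon$ has label $0$. By (d), there are at most $p_H$ such nodes. In particular $u^*$ has a label $i\neq0$ and lies in $U_i$. Every $u\in U_i$ with $\hat b_i(u)\geq\hat b_i(u^*)$ is one of those nodes, so $u^*$ is broadcast. By \eqref{eq:score}, the loss is at most $3\epsilon$.
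\end{proof}

\subsection{Proof of Theorem \ref{thm:loss}}
\begin{proof}
Let $t_H$ be the last step of epoch $H$. Summing the epoch lengths gives
\[
L_H\rho^{-(d+2)H}\leq mt_H\leq m(H+1)+O\big(L_H\rho^{-(d+2)H}\big),
\]
with a constant independent of $\Lambda$ and $\Lambda_0$. If $n<t_0$, then $mn=O(\log m)$, so $Kr(mn)\geq1$ for large $K$.

Let $t_H\leq n<t_{H+1}$. The left inequality gives $H=O(\log(mn))$. This bounds the rounds of the scheduled version, and it gives $L_H=O(\log(mn))$. If $n\geq K\log m$ and $K$ is large, then $H+2\leq n/2$. The right inequality for $H+1$ now yields $mn=O(L_H\rho^{-(d+2)H})$. It follows that $\epsilon_H=O(r(mn))$, and that $(mn)^2\leq e^{L_H}$ for large $\Lambda$. Lemmas~\ref{lem:good} and~\ref{lem:loss} complete the proof. For Algorithm~\ref{alg:1}, the proof of Lemma~\ref{lem:loss} did not use the reason for a round, so it covers the scheduled version too.
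\end{proof}

\section{Upper Bound of the Communication Cost}

\subsection{Proof of Lemma \ref{lem:volume}}
\begin{proof}
A player who calls in epoch $H'$ has $G^j_{H'}\neq\emptyset$, which gives the left inequality.

Let $y$ and $y'$ be the recommendations before and after the round of epoch $H$. Then $y'$ is still in force during epoch $H'$. The value $f(y')$ is at least every score computed in epoch $H$. Therefore
\begin{equation}\label{eq:three}
f(y')\geq f^*-3\epsilon_H,\qquad f(y')\geq f(y)+8\epsilon_H,\qquad f(y')\geq f(v)-2\epsilon_{|v|}
\end{equation}
for every probe $v$ of epoch $H$. The middle inequality follows from \eqref{eq:score}, applied to the node that caused the call.

Let $u\in\bigcup_jG^j_{H'}$. By (a), $b(u)\geq f(y')+4\epsilon_{H'}$, and so $f(u)\geq f(y')+3\epsilon_{H'}$. By the last inequality of \eqref{eq:three}, $u$ is strictly better than every depth-$H'$ probe of epoch $H$.

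Let $w$ be the ancestor of $u$ at depth $H$, and let $i$ be its label in epoch $H$. We have $b(w)\geq b(u)\geq f(y')$. By the first inequality of \eqref{eq:three} and Lemma~\ref{lem:scan}, $w\in U_i$ in epoch $H$. By the second,
\[
\hat b_i(w)\geq f(y)+7\epsilon_H\geq\hat y_i+6\epsilon_H,
\]
so $w\in G_H^i$. Thus $u$ is one of the descendants counted in (c) with $s=H'$. The sets $G^j_{H'}$ are disjoint, so summing over $i$ gives $\Phi_{H'}\leq(4L_H/\mu_{H'})\Phi_H$, where $\mu$ refers to epoch $H$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}
\begin{proof}
By \eqref{eq:round} in epoch $H$, the set $P$ used in epoch $H'$ contains $u_H^*$. Also $|P|\leq mp_H$. If $mp_H2^{H'-H}\leq2^{\beta H'}/m$, then $V$ is kept in epoch $H'$ and contains $u^*_{H'}$. Then $b^0\geq f^*$ in that epoch, which contradicts \eqref{eq:round}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
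Let $\hat H$ be the last $H\geq H_0$ for which $\xi_H$ fails, or $0$ if there is none. By Lemma~\ref{lem:good}, $\E\hat H=O(1)$. The epochs up to $\max(H_0,\hat H)$ therefore contribute $O(\log m)$ rounds in expectation. Let $H_1<H_2<\cdots$ be the later epochs that end with a round, and put $\theta_k=\theta(H_k)\leq\beta/2$. We show that
\begin{equation}\label{eq:growth}
H_k=\Omega(H_0\lambda^k).
\end{equation}
This suffices, since an epoch completed by time $n$ has $H/H_0=O(\log(mn)/\log m)=O(\log n)$.

\emph{Algorithm~\ref{alg:1}.} By \eqref{eq:poly}, $4mH_iL_{H_i}\leq\rho^{-d\theta_iH_i}$. Multiplying the inequalities of Lemma~\ref{lem:volume} and using $\Phi_{H_1}\leq1$, we get
\[
\rho^{DH_k}\leq\prod_{i<k}\rho^{(d+2)H_i-2H_{i+1}-d\theta_iH_i}.
\]
Put $\Sigma_k=\sum_{i=1}^k(1-\theta_i)H_i$. Comparing exponents gives $DH_k\geq d\Sigma_{k-1}-2H_k$, that is, $H_k\geq(\lambda-1)\Sigma_{k-1}$. Hence
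\[
\Sigma_k\geq\big(1+(1-\theta_k)(\lambda-1)\big)\Sigma_{k-1}
\geq\max\Big\{\frac{1+\lambda}{2},\,(1-\theta_k)\lambda\Big\}\Sigma_{k-1},
\]
and $\Sigma_1\geq H_0/2$. The first term of the maximum shows that $H_k/H_0$ grows geometrically, so $\sum_k\theta_k=O(1)$. The second term then gives $\Sigma_k=\Omega(H_0\lambda^k)$, and \eqref{eq:growth} follows.

\emph{Algorithm~\ref{alg:2}.} Lemma~\ref{lem:gap} and \eqref{eq:poly} give $(1-\beta)H_{k+1}>(1-\theta_k)H_k$. If $\beta=1$ this is impossible, so $H_2$ does not exist. Otherwise
\[
H_{k+1}\geq(1-\theta_k)\lambda H_k\geq\frac{1-\beta/2}{1-\beta}H_k .
\]
Again $\sum_k\theta_k=O(1)$, and \eqref{eq:growth} follows.
\end{proof}

\section{Lower Bound of the Communication Cost}

We begin with three tools.

\paragraph{Change of measure.} Let $\mathbb{P}$ and $\mathbb{P}'$ be the laws of two experiments that differ only in the means of their Bernoulli rewards, all of which lie in $[1/3,2/3]$. Any random parameters have the same law in both and are part of the outcome. The chain rule for relative entropy gives
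\begin{equation}\label{eq:kl}
\KL:=\KL(\mathbb{P}\|\mathbb{P}')\leq\tfrac92\,\E_{\mathbb{P}}\sum_{\text{evaluations}}(\text{difference of the two means})^2 .
\end{equation}
For every event $A$, Pinsker's inequality and the data-processing inequality give
\begin{equation}\label{eq:change}
|\mathbb{P}(A)-\mathbb{P}'(A)|\leq\sqrt{\KL},\qquad
\mathbb{P}'(A)\geq\exp\Big(-\frac{\KL+\log2}{\mathbb{P}(A)}\Big).
\end{equation}
These facts are standard; see \cite[Chapters 14 and 15]{ls}.

\paragraph{Solo runs.} Fix a window of steps $(s,n]$, and let $E$ be the event that none of them is followed by a round. The \emph{solo run} of a player continues the protocol from step $s+1$ as if nobody else called. It ends after step $n$ or at the player's own first call. Given the mean functions, $\omega$ and the history up to step $s$, the solo runs are independent. The event $E$ occurs exactly when no solo run contains a call, and on $E$ the solo runs coincide with the actual run.

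\paragraph{Deadlines.} Consider a tower with all $T_k\leq T$. Fix a large constant $\Gamma$, depending on $K$, $T$, $d$ and $D$, and then a large constant $\Gamma_0$. Put $k_0=\lceil\Gamma_0\log m\rceil$. All our towers have $h_k=3k$ and $T_k=1$ for $k\leq k_0$, which is consistent with \eqref{eq:adm}. For $k\geq k_0$ let
\[
n_k=\lceil\Gamma h_k\rho^{-(d+2)h_k}/m\rceil .
\]
For large $\Gamma_0$ we have $n_k\geq\max(K\log m,\rho^{-h_k})$ and $mn_k\leq2\Gamma h_k\rho^{-(d+2)h_k}$. We also have $\log(mn_k)\leq(1+(d+2)\log\frac1\rho)h_k$. A large $\Gamma$ therefore gives $Kr(mn_k)<a\rho^{h_k}/T$. By Lemma~\ref{lem:tower}, a $K$-accurate protocol satisfies
\begin{equation}\label{eq:deadline}
\Pr\big(x^j(n_k)\notin J_k\big)\leq\rho^{h_k}.
\end{equation}

Suppose that the rewards of the first $n_k$ steps depend only on stages $1,\dots,k$. Each point evaluated in these steps then falls in a cell of stage $k+1$ with probability at most $T/Q_{k+1}$. By Lemma~\ref{lem:tower}, the evaluations whose mean is $F_k$ instead of $f$ contribute to \eqref{eq:kl} at most
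\begin{equation}\label{eq:delta}
\Delta_{k+1}:=\frac{Tmn_k\rho^{2h_{k+1}}}{Q_{k+1}}\leq8\Gamma Th_k\,\rho^{(D+2)(h_{k+1}-\lc h_k)} .
\end{equation}

\subsection{Proof of Lemma \ref{lem:tower}}
\begin{proof}
The stages from $k$ on contribute at most $a\rho^{h_k}/(1-\rho)=\rho^{h_k+3}/3$ at any point, and they vanish outside the cells of stage $k$. This gives the range of $f$ and the claim on $f-F_k$.

Let $x^*$ be the common point of the $J_k$. It lies in the middle quarter of each of them, so it maximizes the contribution of every stage. Given $x\neq x^*$, let $k\geq1$ be the first index for which $x$ is outside the middle half of $J_k$. Earlier stages contribute equally at $x$ and $x^*$, and $|x-x^*|\geq2^{-h_k-3}$. Hence $f^*-f(x)\leq\rho^{h_k+3}\leq\ell(x,x^*)$.

If $x\notin J_k$, stage $k$ alone causes a loss of at least $\gamma_k=a\rho^{h_k}/T_k$. Put $\gamma_0=\infty$. For $\gamma_{k+1}\leq\varepsilon<\gamma_k$, the set $\{f\geq f^*-\varepsilon\}$ thus lies in $J_k$. Disjoint balls of radius $\eta\varepsilon$ have centers at least $(\eta\varepsilon)^D$ apart, so at most $1+2^{-h_k}(\eta\varepsilon)^{-D}$ of them are centered in $J_k$. By \eqref{eq:adm},
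\[
2^{-h_k}\varepsilon^{d-D}\leq a^{-D}T_{k+1}^D2^{(1-\beta)h_{k+1}-h_k}\leq8a^{-D}.
\]
For $\varepsilon\leq6$, the number of balls is therefore at most $(6^d+8(a\eta)^{-D})\varepsilon^{-d}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:common}}
\begin{proof}
Write $\lambda=\lc$. Take $T=1$ and $h_{k+1}=\lceil\lambda h_k+3\log_2h_k\rceil$ for $k\geq k_0$. Since $(D-d)(D+d+2)<D(D+2)$, we have $(1-\beta)\lambda<1$. So \eqref{eq:adm} holds for large $\Gamma_0$.

Let $\tilde x_k$ be the point that would be recommended at time $n_{k+1}$ if no round were held in $(n_k,n_{k+1}]$. Because the output is common, $\tilde x_k$ is determined by $\omega$ and the first $n_k$ steps. If these steps used the mean function $F_k$, then $\tilde x_k$ would lie in $J_{k+1}$ with probability at most $1/Q_{k+1}\leq4h_k^{-3}$. By \eqref{eq:delta}, $\Delta_{k+1}\leq8\Gamma h_k^{-2}$. By \eqref{eq:change}, the random tower satisfies
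\[
\sum_{k\geq k_0}\Pr(\tilde x_k\in J_{k+1})\leq\sum_{k\geq k_0}\Big(4h_k^{-3}+\frac{\sqrt{8\Gamma}}{h_k}\Big)\leq\frac1{10}
\]
for large $\Gamma_0$, because $h_k$ grows geometrically. Fix one tower $f$ for which the sum on the left is at most $1/10$.

If $\tilde x_k\notin J_{k+1}$ and $x(n_{k+1})\in J_{k+1}$, then the window $(n_k,n_{k+1}]$ contains a round. Let $w(n)$ be the number of windows that end by time $n$. By \eqref{eq:deadline}, $\E q_n\geq w(n)-O(1)$. Under the fixed-confidence guarantee, $q_n\geq w(n)$ for all $n$ with probability at least $0.9-\delta$.

Finally, $h_{k+1}\leq\lambda h_k(1+O(h_k^{-1/2}))$, so $h_{k_0+i}=O(\lambda^i\log m)$. Since $\log n_k=O(h_k)$, we obtain $w(n)\geq\log_\lambda(\log n/\log m)-O(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ind}}
\begin{proof}
Write $\lambda=\li=1/(1-\beta)$, and recall that $\lambda>\lc$. For $k\geq k_0$ take
\[
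T_{k+1}=T,\qquad h_{k+1}=\lfloor\lambda(h_k-D\log_2T)\rfloor .
\]
Then \eqref{eq:adm} holds. For large $\Gamma_0$ and $k>k_0$,
\[
h_k\geq\tfrac12(\lambda+\lc)h_{k-1},\qquad Q_k\geq2^{\beta h_k}/(8T^D)\geq2T.
\]
Fix $k>k_0$, and write $h=h_k$, $s=n_{k-1}$ and $n=n_k$. Let $\mathbb{P}$ be the law of the random tower and the run. We show that $\mathbb{P}(E)\leq3/T$ for the window $(s,n]$. The theorem follows by summing over the windows, since $h_{k_0+i}\leq\lambda^ih_{k_0}$ and $\log n_k=O(h_k)$. Suppose, then, that $\mathbb{P}(E)>3/T$.

\emph{Step 1: isolating stage $k$.} Let $\tilde{\mathbb{P}}$ use the mean function $F_{k-1}$ up to step $s$ and $F_k$ in $(s,n]$. By \eqref{eq:delta}, for large $\Gamma_0$,
\[
\KL(\tilde{\mathbb{P}}\|\mathbb{P})\leq\Delta_k+\Delta_{k+1}\leq e^{-2ch},
\]
where $c\in(0,\log\frac1\rho]$ depends only on $d$ and $D$. From \eqref{eq:change} and \eqref{eq:deadline} we get
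\begin{equation}\label{eq:small}
\tilde{\mathbb{P}}(x^1(n)\notin J_k)\leq2e^{-ch},\qquad
\tilde{\mathbb{P}}(E,\ x^1(n)\in J_k)\geq\frac3T-3e^{-ch}\geq\frac2T.
\end{equation}

\emph{Step 2: cutting and pasting.} Let $\mathcal{G}$ consist of $\omega$, the stages before $k$, the history up to step $s$, and the cells $J_k^1,\dots,J_k^T$. Under $\tilde{\mathbb{P}}$, the variable $\sigma_k$ is uniform and independent of $\mathcal{G}$. Let $g_t$ be the function $F_k$ with $\sigma_k=t$. Let $\mathbb{P}_{t,u}$ be the law of $\mathcal{G}$ and the solo runs when player $1$ samples from $g_t$ and all other players sample from $g_u$. Put
\[
A_t=E\cap\{x^1(n)\in J_k^t\},\qquad\alpha_t=\mathbb{P}_{t,t}(A_t\mid\mathcal{G}).
\]
Given $\mathcal{G}$, the event $A_t$ is the intersection of an event for player $1$ with the event that the other players are silent. The latter does not involve $t$. By independence, $\mathbb{P}_{t,u}(A_t\mid\mathcal{G})\geq\alpha_t\alpha_u$.

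Let $Y=\sum_t\alpha_t$. By \eqref{eq:small}, $\E Y\geq2$. Hence
\[
\E\sum_{t<u}\alpha_t\alpha_u\geq\tfrac12\E(Y^2-Y)\geq\tfrac12\big((\E Y)^2-\E Y\big)\geq1 .
\]
So there are $t<u$ with $\mathbb{P}_{t,u}(A_t)\geq T^{-2}$.

\emph{Step 3: one player can miss the taller bumps.} The laws $\mathbb{P}_{t,u}$ and $\mathbb{P}_{u,u}$ differ only in the rewards of player $1$ in the cells $J_k^{t+1},\dots,J_k^u$. Under $\mathbb{P}_{t,u}$, its solo run is independent of these cells, given the earlier stages and $J_k^1,\dots,J_k^t$. Each of its evaluations therefore hits one of them with probability at most $T/(Q_k-T)\leq2T/Q_k$. By \eqref{eq:kl},
\[
\KL(\mathbb{P}_{t,u}\|\mathbb{P}_{u,u})\leq\frac{nT\rho^{2h}}{Q_k}\leq\frac{16\Gamma T^{D+1}h}{m}.
\]
If $\sigma_k=u$ and $A_t$ occurs, then $x^1(n)\notin J_k$. So \eqref{eq:change} gives
\[
\tilde{\mathbb{P}}(x^1(n)\notin J_k)\geq\frac{\mathbb{P}_{u,u}(A_t)}{T}\geq\frac{2^{-T^2}}{T}\exp\Big(-\frac{16\Gamma T^{D+3}h}{m}\Big).
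\]
Take $m_0=32\Gamma T^{D+3}/c$. For $m\geq m_0$, the right side is at least $T^{-1}2^{-T^2}e^{-ch/2}$. For large $\Gamma_0$ this contradicts \eqref{eq:small}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sched}}
\begin{proof}
Let $Z\subseteq[0,1]$ be obtained by repeatedly keeping the two end pieces, of relative length $2^{-1/\beta}$, of each interval. For $\beta=1$ this is the whole interval. Generation $i$ consists of $2^i$ intervals of length $2^{-i/\beta}$, with disjoint interiors and endpoints in $Z$. So the covering and packing numbers of $Z$ at length $\varepsilon^D\leq1$ are $\Theta(\varepsilon^{-d})$. For $z\in Z$ and $0<\varepsilon\leq1$, put
\[
f_0(x)=\tfrac12-\tfrac16\min_{z'\in Z}\ell(x,z'),\qquad
f_z(x)=f_0(x)+\tfrac16\big(\varepsilon-\ell(x,z)\big)_+ .
\]
Both functions take values in $[1/3,2/3]$, are maximal at $z$, and have loss at most $\ell(x,z)/3$ at $x$. Their $\zeta$-optimal points lie within distance $(6\zeta)^D$ of $Z$. Hence both belong to $\F$ when $C_0$ is large.

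Let $\alpha=1/(d+4)$, and let $M$ be a large constant integer. Consider a window $(s,n]$ with $n=Ms$ and $s\geq m^{\alpha/2}$. We claim that $E$ has probability less than $1/2$ under $f_0$, provided that $n\leq m^\alpha$ or the protocol is scheduled. Summing over disjoint windows then proves both statements.

Suppose the claim fails. For large $m_0$ we have $n\geq K\log m$ and $\varepsilon:=7Kr(mn)\leq1$. Choose $Q=\Omega(\varepsilon^{-d})$ points $z\in Z$ for which the sets $B_z=\{x:\ell(x,z)<\varepsilon\}$ are disjoint. For large $m_0$, $Q\geq4$. Draw $z$ uniformly among these points, and let
\[
A=E\cap\{x^1(n)\notin B_z\}.
\]
If all rewards come from $f_0$, then $A$ has probability at least $1/2-1/Q\geq1/4$. Let $\mathbb{P}$ be the law when they all come from $f_z$. Points outside $B_z$ then have loss at least $\varepsilon/6>Kr(mn)$, so $\mathbb{P}(A)\leq1/n$. We construct an intermediate law $\tilde{\mathbb{P}}$ with $\tilde{\mathbb{P}}(A)\geq2^{-8}$.

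\emph{Case $n\leq m^\alpha$.} Let $\tilde{\mathbb{P}}$ use $f_0$ up to step $s$ and $f_z$ afterwards. Here $n\varepsilon\to0$ as $m\to\infty$. The likelihood ratio of one reward under $f_z$ and $f_0$ lies in $[1-\varepsilon/2,1+\varepsilon/2]$. For large $m_0$, that of a whole solo run therefore lies in $[1/2,2]$. An event of one solo run with probability $p$ under $f_0$ thus has probability at least $\max(p/2,\,2p-1)\geq p^4$ under $f_z$. Given $z$, $\omega$ and the history up to step $s$, the event $A$ is an intersection of independent events of this kind, one for each player. Multiplying over the players and applying Jensen's inequality, we get $\tilde{\mathbb{P}}(A)\geq(1/4)^4$.

\emph{Scheduled case.} Now $E$ is determined at step $s$. Let $\tilde{\mathbb{P}}$ use $f_0$ up to step $s$ and, if $E$ holds, also for player $1$ in $(s,n]$. All other rewards come from $f_z$. The event $A$ depends only on $z$, $\omega$ and the rewards drawn from $f_0$, so $\tilde{\mathbb{P}}(A)\geq1/4$.

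In both cases at most $ms+n$ evaluations use $f_0$, and their locations are independent of $z$. Since $\log(mn)=O(\log n)$, inequality \eqref{eq:kl} gives
\[
\KL(\tilde{\mathbb{P}}\|\mathbb{P})\leq\frac{\varepsilon^2(ms+n)}{8Q}
=O\Big(\Big(\frac1M+\frac1m\Big)\log n\Big).
\]
For large $M$ and $m_0$ this is at most $2^{-9}\log n$. By \eqref{eq:change}, $\mathbb{P}(A)\geq2^{-256}n^{-1/2}$. This exceeds $1/n$ for large $m_0$, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zero}}
\begin{proof}
Take $T=1$ and $h_k=3k$ for all $k$. Then \eqref{eq:adm} holds with $\beta=0$, and every $Q_k=2$. Starting from $k_0$, define
\[
v_i=\lceil(D+2)\log_2k_i\rceil,\qquad k_{i+1}=k_i+2v_i .
\]
Let $\tilde x_i$ be the point that would be recommended at time $n_{k_{i+1}}$ if no round were held in $(n_{k_i},n_{k_{i+1}}]$. If the first $n_{k_i}$ steps used the mean function $F_{k_i+v_i}$, then $\tilde x_i$ would lie in $J_{k_{i+1}}$ with probability at most $2^{-v_i}\leq k_i^{-2}$. By \eqref{eq:kl} and Lemma~\ref{lem:tower}, the relative entropy between that experiment and the real one is at most
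\[
mn_{k_i}\rho^{6(k_i+v_i)}\leq6\Gamma k_i\rho^{6v_i}\leq6\Gamma k_i^{-5}.
\]
By \eqref{eq:change}, $\sum_i\Pr(\tilde x_i\in J_{k_{i+1}})\leq1/10$ for large $\Gamma_0$.

As in the proof of Theorem~\ref{thm:common}, one fixed tower has $\E q_n\geq w(n)-O(1)$, where $w(n)$ counts these windows up to time $n$. Under the fixed-confidence guarantee, it has $q_n\geq w(n)$ for all $n$ with probability at least $0.9-\delta$. Finally, $\log n_k=O(k)$, $k_0=O(\log m)$ and $k_{i+1}-k_i=O(\log k_i)$. Hence $w(n)=\Omega(\log n/\log\log n)$ for $n\geq m^c$, and for a large constant $c$ this absorbs the $O(1)$ term.
\end{proof}

\end{document}
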